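# The Optimal Conditioning Threshold for Learning Model-Based Sparsity from Gradients and Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected gradient descent is known to approximate a structured-sparse parameter at a linear rate when the Hessian of the cost, restricted to unions of three admissible supports, has condition number below 3. In this paper we determine how far this condition can be relaxed. We give a randomized algorithm that uses polynomially many gradients and model projections and converges linearly, up to the same kind of approximation error, whenever the condition number is below 27/4. The guarantee holds for every combinatorial sparsity model and for non-quadratic costs. The constant is optimal: above it, there are models with a linear-time projection on which every algorithm needs exponentially many evaluations of a convex cost. For unions of $j\ge3$ supports the threshold is $j^j/(j-1)^{j-1}$. As an example we apply the result to Generalized Linear Models.

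## I. Introduction

High-dimensional estimation problems often have far fewer observations than unknowns, and they can be solved only with prior knowledge about the parameter. A combinatorial sparsity model expresses such knowledge by listing the supports that the parameter may have, for instance blocks or rooted subtrees [1], [2]. The list is usually too long to search. Algorithms therefore reach it through a projection, and they reach the data through the gradient of a cost function. Whether these two operations suffice depends on the conditioning of the cost.

Bahmani, Boufounos and Raj [3] studied this question for arbitrary models and non-quadratic costs. Let $\mu$ be the condition number of the Hessian on unions of three admissible supports. Their main theorem shows that projected gradient descent converges linearly, up to an approximation error, if $\mu<3$. Blumensath [4] obtained a related guarantee under a stronger condition. To our knowledge, 3 is the best published constant at this level of generality.

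More is known for least squares with plain sparsity, where a restricted isometry constant $\delta$ corresponds to $\mu=(1+\delta)/(1-\delta)$. For iterative hard thresholding, Foucart [5] reached $\mu<2+\sqrt3\approx3.73$. Zhao and Luo [6] reached $\mu<2+\sqrt5\approx4.24$ through a thresholding inequality that also follows from the work of Shen and Li [7]. Traonmilin, Aujol and Guennec [8] showed that changing the projection cannot improve that inequality uniformly in the sparsity level. For $\ell_1$-minimization, Cai and Zhang [9] found the sharp condition $\mu<5+2\sqrt6\approx9.90$, by an argument specific to plain sparsity and its low-rank analogue.

Another line of work admits any condition number but assumes it on larger supports. For plain sparsity, enlarging the support by a factor $O(\mu^2)$ suffices for hard thresholding [10], and $O(\mu)$ suffices with adaptive regularization [11]. Overlapping groups are treated in [12], and the computational barrier to improving the linear dependence is studied in [13]. These works concern orders of growth rather than exact thresholds.

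In this paper we replace the condition $\mu<3$ of [3] by $\mu<27/4$, for the same models and costs, and we prove that no larger constant is possible. For unions of $j\ge3$ supports we show that the threshold is
$$\mu_j^\star:=\frac{j^j}{(j-1)^{j-1}} .$$
In particular, the constant of [9] does not extend to general models and costs. The improvement requires a new algorithm, described in Section II, which is randomized and has more expensive iterations than projected gradient descent. Section III states the accuracy guarantee and the lower bound. Section IV treats Generalized Linear Models (GLMs), and Section V concludes. The theorems are proved in the Appendix.

*Notation.* We write $[p]=\{1,\dots,p\}$ and $(x)_+=\max\{x,0\}$. The norm $\|\cdot\|$ is Euclidean. The vector $\mathbf v|_{\mathcal S}$ agrees with $\mathbf v$ on $\mathcal S$ and is zero elsewhere, $\mathbf v(\mathcal S)=\sum_{l\in\mathcal S}v_l$, and $\nabla_{\mathcal S}f=(\nabla f)|_{\mathcal S}$. For a family of sets $\mathcal C$, the family $\mathcal C^j$ consists of all unions of $j$ members, with repetition allowed. Throughout, $j\ge2$ is an integer and $m=j-1$.

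## II. Problem Statement and Algorithm

We use the sparsity models of [3].

**Definition 1.** Let $\mathcal C_k$ be a non-empty family of non-empty subsets of $[p]$, each of size at most $k$. The model $\mathcal M(\mathcal C_k)$ is the family of all subsets of its members. Given $r>0$, a vector $\boldsymbol\theta\in\mathbb R^p$ is *feasible* if $\operatorname{supp}\boldsymbol\theta\in\mathcal M(\mathcal C_k)$ and $\|\boldsymbol\theta\|\le r$.

Given a cost $f:\mathbb R^p\to\mathbb R$, we want to approximate a feasible reference point $\bar{\boldsymbol\theta}$, such as a constrained minimizer of $f$ or the true parameter of a statistical model. We may evaluate $\nabla f$ and the projection $\mathrm P_{\mathcal C_k,r}$, which returns a nearest feasible vector.

The squared distance from $\mathbf u$ to the feasible vectors supported in an admissible set $\mathcal S$ is
$$\|\mathbf u\|^2-\|\mathbf u|_{\mathcal S}\|^2+(\|\mathbf u|_{\mathcal S}\|-r)_+^2 .$$
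This is strictly decreasing in $\|\mathbf u|_{\mathcal S}\|$. Hence the support of $\mathrm P_{\mathcal C_k,r}[\mathbf u]$ is a subset of $\operatorname{supp}\mathbf u$ that maximizes $\|\mathbf u|_{\mathcal S}\|$ over the model (cf. [3, Lemma 2]).

The algorithm has three ingredients. The first is the gradient step
$$\boldsymbol\chi(\mathbf x)=\Pi\mathbf x-\eta\nabla f(\Pi\mathbf x),$$
where $\eta>0$ and $\Pi$ is the projection onto the centered ball of radius $r$.

The second is a rule for selecting supports. For $\mathcal L\in\mathcal M(\mathcal C_k)$, let $\mathcal F$ be the family of sets in $\mathcal M(\mathcal C_k)$ that contain $\mathcal L$. Let $\operatorname{Sel}(\mathbf s)$ be a maximizer of $\mathbf s(\mathcal S)$ over $\mathcal F$. One projection computes it: take the support of $\mathrm P_{\mathcal C_k,r}[\mathbf u]$, where $u_l^2=(s_l)_+$ for $l\notin\mathcal L$ and $u_l^2=1+\sum_{l'\notin\mathcal L}(s_{l'})_+$ for $l\in\mathcal L$.

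The third is a shrinkage factor. For $\pi\in[0,1]$, $q=1-\pi$ and $n\in\{0,\dots,m\}$, put
$$h(\pi,n)=\int_0^1 c\,w^{c-1}(q+\pi w)^{m-n}(q-qw)^n\,dw,\qquad \phi(\pi,n)=\pi\Big(1-\frac{h(\pi,n)}{h(\pi,0)}\Big). \tag{1}$$
Then $0\le\phi\le1$, $\phi(\pi,0)=0$ and $\phi(1,m)=1$.

For $j=2$ we take $c=1$ and $\gamma_2=1/\sqrt3$. For $j\ge3$ we take $\gamma_j=(\mu_j^\star-1)/(\mu_j^\star+1)$, and we let $c\in\big(0,(\sqrt5-1)/2\big)$ solve
$$2(1-1/j)\,h(1/j,0)=1-1/\mu_j^\star . \tag{2}$$
Lemma 3 shows that a solution exists. For $j=3$ these values are $\gamma_3=23/31$ and $c=(\sqrt{953}-15)/26$.

The inputs include a number $\gamma\in[0,\gamma_j)$ and a bound $K\ge k+\ln|\mathcal C_k|$. The choice $K=k(1+\ln p)$ is always valid. Set
$$\xi=\frac{\gamma_j-\gamma}{2},\qquad \kappa=(\gamma+\xi)^2,\qquad \Lambda=1+2m(1+m/c),$$
$$N=\big\lceil(1+m/c)\Lambda^2/\xi\big\rceil,\qquad M=\big\lceil2\cdot10^{10}j^2k^2K\xi^{-8}\big\rceil .$$

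**Algorithm 1: Gradient Descent with Sampled Supports.** Start from $\boldsymbol\theta^{(0)}=\mathbf 0$. Given $\boldsymbol\theta=\boldsymbol\theta^{(i)}$, compute $\boldsymbol\theta^{(i+1)}$ as follows.

1. Let $G=\eta\max_{\mathcal S\in\mathcal C_k}\|\nabla_{\mathcal S}f(\boldsymbol\theta)\|$. If $G=0$, set $\boldsymbol\theta^{(i+1)}=\boldsymbol\theta$ and end the iteration. Otherwise set
$$R=2G/\xi,\quad B=24jkR^2,\quad\lambda=2B\sqrt{M/K},\quad\mathcal L=\{l:|\theta_l|>R\},\quad\mathbf v_1=\boldsymbol\theta,\quad\mathbf s_1=\mathbf 0 .$$

2. For $t=1,\dots,M$:

   (a) Draw $N+m$ independent sets $\operatorname{Sel}(\mathbf s_t+\lambda\mathbf g)$, each with a fresh vector $\mathbf g$ of independent standard exponential variables. Let $\hat\pi_l$ be the fraction of the first $N$ sets that contain $l$. Let $n_l$ be the number of the last $m$ sets that contain $l$, and let $\mathcal T_t$ be the union of these $m$ sets.

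   (b) Set $x_{t,l}=\phi(\hat\pi_l,n_l)\,v_{t,l}$, $\ \mathbf z_t=\boldsymbol\chi(\mathbf x_t)$ and $\mathbf w_t=(\mathbf z_t-\kappa\mathbf x_t)/(1-\kappa)$.

   (c) Set $\mathbf s_{t+1}=\mathbf s_t+\mathbf d_t$, where $d_{t,l}=0$ for $l\in\mathcal L$ and otherwise
$$d_{t,l}=(1-\kappa)\big(2v_{t,l}w_{t,l}-v_{t,l}^2\big)-z_{t,l}^2\,1\{l\notin\mathcal T_t\}.$$

   (d) Obtain $\mathbf v_{t+1}$ from $\mathbf v_t+(\mathbf w_t-\mathbf v_t)/t$ by clipping coordinate $l$ to $[\theta_l-R,\theta_l+R]$.

3. Let $\tilde{\mathbf x}$ be the projection of $\frac1M\sum_t\mathbf x_t$ onto the ball of radius $R$ around $\boldsymbol\theta$. Set $\boldsymbol\theta^{(i+1)}=\mathrm P_{\mathcal C_k,r}[\tilde{\mathbf x}]$.

*Remark 1.* The scores $\mathbf s_t$ learn the support by following the perturbed leader, as in Kalai and Vempala [14]. The vectors $\mathbf v_t$ learn the coefficients by online gradient descent [15]. Both methods are standard. The new elements are the losses supplied to them and the query points defined by (1). Related earlier ideas are the learned regularization weights of [11] and the mixtures of sparse vectors in the analysis of [9].

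*Remark 2.* Every iterate is feasible. An iteration uses at most $M+1$ gradients and $(N+m)M+2$ projections. For fixed $j$ and $\gamma$, both counts are $O(k^2K)$, which is $O(k^3\log p)$ for the choice of $K$ above. The numerical constants are chosen to shorten the proofs and are not intended for practical use.

## III. Theoretical Analysis

### A. Stable Model-Restricted Hessian

Our only assumption on the cost is the one introduced in [3].

**Definition 2.** Let $0<\beta\le\alpha$. A twice continuously differentiable function $f$ has an $(\alpha,\beta,r)$-*Stable Model-Restricted Hessian* (SMRH) of order $j$ if
$$\beta\|\boldsymbol\Delta\|^2\le\langle\boldsymbol\Delta,\nabla^2f(\boldsymbol\theta)\boldsymbol\Delta\rangle\le\alpha\|\boldsymbol\Delta\|^2$$
whenever $\operatorname{supp}\boldsymbol\Delta\cup\operatorname{supp}\boldsymbol\theta\in\mathcal M(\mathcal C_k^j)$ and $\|\boldsymbol\theta\|\le r$. Its condition number is $\mu=\alpha/\beta$.

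The theorem of [3] uses order three. A condition of one order implies the same condition at all lower orders. Convexity of $f$ on $\mathbb R^p$ is not required.

### B. Accuracy Guarantee

**Theorem 1.** *Let $\mathcal M(\mathcal C_k)$ be any sparsity model, and let $f$ have an $(\alpha,\beta,r)$-SMRH of order $j\ge2$. Suppose that*
$$\max\{|1-\eta\alpha|,\,|1-\eta\beta|\}\le\gamma<\gamma_j . \tag{3}$$
*Then, for every feasible $\bar{\boldsymbol\theta}$, the iterates of Algorithm 1 satisfy*
$$\mathbb E\Big[\|\boldsymbol\theta^{(i+1)}-\bar{\boldsymbol\theta}\|\ \Big|\ \boldsymbol\theta^{(i)}\Big]\le\frac12\|\boldsymbol\theta^{(i)}-\bar{\boldsymbol\theta}\|+\frac{8\eta}{\gamma_j-\gamma}\max_{\mathcal U\in\mathcal C_k^j}\|\nabla_{\mathcal U}f(\bar{\boldsymbol\theta})\| . \tag{4}$$

The left side of (3) is the quantity called $\gamma$ in [3]. Contraction there requires it to be below $1/2$, whereas at the same order Theorem 1 requires it to be below $23/31$.

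The error term in [3] is a maximum over $\mathcal C_k^2$. The maximum in (4) is at most $\sqrt{j/2}$ times as large, because each element of a union of $j$ sets lies in at least $j-1$ of the $\binom j2$ pairwise unions.

**Corollary 1.** *Let $f$ have an $(\alpha,\beta,r)$-SMRH of order $j$, and take $\eta=2/(\alpha+\beta)$ and $\gamma=(\mu-1)/(\mu+1)$. Suppose that either*

*(i) $j\ge3$ and $\mu<j^j/(j-1)^{j-1}$, which for $j=3$ reads $\mu<27/4$, or*

*(ii) $j=2$ and $\mu<2+\sqrt3$.*

*Then, for every feasible $\bar{\boldsymbol\theta}$,*
$$\mathbb E\|\boldsymbol\theta^{(i)}-\bar{\boldsymbol\theta}\|\le2^{-i}\|\bar{\boldsymbol\theta}\|+\frac{16\eta}{\gamma_j-\gamma}\max_{\mathcal U\in\mathcal C_k^j}\|\nabla_{\mathcal U}f(\bar{\boldsymbol\theta})\| . \tag{5}$$

*Proof.* Both terms on the left of (3) equal $\gamma$, and the bound on $\mu$ is equivalent to $\gamma<\gamma_j$. Iterating (4) gives (5). ∎

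Since $\mathrm e(j-1)<\mu_j^\star<\mathrm ej$, any condition number $\mu$ is admissible if it holds at an order $j\ge\max\{3,1+\mu/\mathrm e\}$. Part (ii) weakens the hypothesis of [3] in both the order and the constant.

### C. Optimality of the Threshold

**Theorem 2.** *Let $j\ge2$ and $\mu>\mu_j^\star$. There are $k_0\in\mathbb N$ and $c_0>0$, depending only on $j$ and $\mu$, with the following property. For every positive multiple $k$ of $k_0$ and every $p\ge jk$, there is a family $\mathcal C_k$ whose projection takes $O(p)$ operations. For every $\nu\in(0,1/2]$ there are convex $C^\infty$ functions $f_{\mathcal S}$ and unit vectors $\boldsymbol\theta_{\mathcal S}$ with support $\mathcal S$, indexed by $\mathcal S\in\mathcal C_k$, such that:*

*(i) each $f_{\mathcal S}$ has a $(1,1/\mu,r)$-SMRH of order $j$ for every $r$, and $\|\nabla f_{\mathcal S}(\boldsymbol\theta_{\mathcal S})\|\le2\nu$;*

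*(ii) if $\mathcal S$ is uniformly random, then any randomized algorithm that evaluates $f_{\mathcal S}$ and its derivatives at no more than $W$ points returns a vector $\hat{\boldsymbol\theta}$ with*
$$\Pr\big(\|\hat{\boldsymbol\theta}-\boldsymbol\theta_{\mathcal S}\|\le1/2\big)\le(W+1)\,\mathrm e^{-c_0k}.$$

The algorithm in (ii) may know the model, perform unlimited computation, and query and return dense vectors.

To compare the theorems, take $p=jk$ and $r=1$. A bound of the form (5), with any constant in its second term, would give an expected error of at most $1/4$ for $i=3$ and small $\nu$. By Markov's inequality and (ii), this requires exponentially many evaluations. Thus, for every $j\ge3$, the constant in Corollary 1(i) is the largest one valid for all models.

## IV. Application in Generalized Linear Models

Consider a canonical GLM with log-partition function $\psi$, fixed covariates $\mathbf x_1,\dots,\mathbf x_n$, independent responses $y_1,\dots,y_n$, and a feasible true parameter $\boldsymbol\theta^\star$. The cost is
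$$f(\boldsymbol\theta)=\frac1n\sum_{a=1}^n\Big(\psi(\langle\mathbf x_a,\boldsymbol\theta\rangle)-y_a\langle\mathbf x_a,\boldsymbol\theta\rangle\Big).$$

### A. Verifying SMRH for GLMs

We argue as in [3]. Suppose that, for all $\boldsymbol\Delta$ and $\boldsymbol\theta$ with supports in $\mathcal M(\mathcal C_k^j)$ and $\|\boldsymbol\theta\|\le r$,
$$\lambda_-\|\boldsymbol\Delta\|^2\le\frac1n\sum_a\langle\mathbf x_a,\boldsymbol\Delta\rangle^2\le\lambda_+\|\boldsymbol\Delta\|^2,\qquad\psi_-\le\psi''(\langle\mathbf x_a,\boldsymbol\theta\rangle)\le\psi_+ ,$$
with positive constants. The Hessian is $\frac1n\sum_a\psi''(\langle\mathbf x_a,\boldsymbol\theta\rangle)\mathbf x_a\mathbf x_a^{\mathsf T}$, so the SMRH holds with $\alpha=\psi_+\lambda_+$ and $\beta=\psi_-\lambda_-$.

For logistic regression with $\|\mathbf x_a\|\le1$, this gives $\mu=(\lambda_+/\lambda_-)\cosh^2(r/2)$. At order three and a given radius, Corollary 1 therefore tolerates a ratio $\lambda_+/\lambda_-$ that is $9/4$ times the one allowed by [3].

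### B. Approximation Error for GLMs

Suppose that the residuals $\varepsilon_a=y_a-\psi'(\langle\mathbf x_a,\boldsymbol\theta^\star\rangle)$ satisfy $\mathbb E\,\mathrm e^{t\varepsilon_a}\le\mathrm e^{\varsigma^2t^2/2}$ for all $t$. In the logistic model one can take $\varsigma=1/2$. The following calculation is standard.

Put $s^2=\varsigma^2\lambda_+/n$. For $\mathbf u$ supported in $\mathcal S\in\mathcal C_k$ we have $\mathbb E\exp\langle\mathbf u,\nabla f(\boldsymbol\theta^\star)\rangle\le\exp(s^2\|\mathbf u\|^2/2)$. Averaging over a centered Gaussian $\mathbf u$ with covariance $\mathbf I/(2s^2)$ on $\mathcal S$ gives
$$\mathbb E\exp\big(\|\nabla_{\mathcal S}f(\boldsymbol\theta^\star)\|^2/(4s^2)\big)\le2^{k/2}.$$
Summing over $\mathcal S$ and applying Jensen's inequality yields $\mathbb E\max_{\mathcal S\in\mathcal C_k}\|\nabla_{\mathcal S}f(\boldsymbol\theta^\star)\|^2\le4s^2K$. Under the conditions of Corollary 1 we conclude that
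$$\mathbb E\|\boldsymbol\theta^{(i)}-\boldsymbol\theta^\star\|\le2^{-i}\|\boldsymbol\theta^\star\|+\frac{32\,\eta\,\varsigma}{\gamma_j-\gamma}\sqrt{\frac{j\lambda_+K}{n}} .$$
With $K=k+\ln|\mathcal C_k|$, the error has order $\sqrt{(k+\ln|\mathcal C_k|)/n}$ at every fixed condition number below the threshold.

## V. Conclusion

We identified the conditioning under which polynomially many gradients and projections suffice for estimation in every combinatorial sparsity model. The threshold is $27/4$ at order three and $j^j/(j-1)^{j-1}$ at every order $j\ge3$. At order two we only locate it between $2+\sqrt3$ and $4$. We also leave open what happens exactly at the threshold, and whether the number of gradients per iteration can be made independent of the size of the model.

## Appendix: Proofs

Lemmas 1 and 4 assume the hypotheses of Theorem 1.

**Lemma 1.** *(a) If $\mathbf x$ and $\mathbf x'$ are supported in $\mathcal U\in\mathcal M(\mathcal C_k^j)$, then $\|(\boldsymbol\chi(\mathbf x)-\boldsymbol\chi(\mathbf x'))|_{\mathcal U}\|\le\gamma\|\mathbf x-\mathbf x'\|$.*

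*(b) If $\operatorname{supp}\mathbf x\in\mathcal M(\mathcal C_k^m)$ and both $\operatorname{supp}\boldsymbol\theta$ and $\mathcal S$ are in $\mathcal M(\mathcal C_k)$, then $\|(\boldsymbol\chi(\mathbf x)-\boldsymbol\chi(\boldsymbol\theta))|_{\mathcal S}\|\le\sqrt2\,\gamma\|\mathbf x-\boldsymbol\theta\|$.*

*Proof.* The map $\Pi$ preserves supports and is non-expansive. On the segment from $\Pi\mathbf x'$ to $\Pi\mathbf x$, the $\mathcal U\times\mathcal U$ block of $\mathbf I-\eta\nabla^2f$ has norm at most $\gamma$, by (3). Integrating along the segment gives (a).

For (b), let $\mathbf x'=\boldsymbol\theta|_{\operatorname{supp}\mathbf x}$. Apply (a) to $\mathbf x,\mathbf x'$ on $\mathcal S\cup\operatorname{supp}\mathbf x$, and to $\mathbf x',\boldsymbol\theta$ on $\mathcal S\cup\operatorname{supp}\boldsymbol\theta$. The vectors $\mathbf x-\mathbf x'$ and $\mathbf x'-\boldsymbol\theta$ are orthogonal, so their norms sum to at most $\sqrt2\|\mathbf x-\boldsymbol\theta\|$. ∎

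The next two lemmas concern a single coordinate. For $\pi\in(0,1)$ write
$$q=1-\pi,\qquad\sigma=\pi q^m,\qquad\rho=q\,h(\pi,0)\in(0,1).$$
Let $b_0,\dots,b_m$ be independent Bernoulli variables with mean $\pi$, and let $n=b_1+\dots+b_m$. For a function $g$ of $(b_1,\dots,b_m)$, let $g^{(a)}$ be its value when $b_a$ is replaced by $b_0$. Define
$$Q_\pi(g)=\mathbb E\big[(g-b_0)^2\,1\{b_0+n\ge1\}\big]+\frac1{2c}\sum_{a=1}^m\mathbb E\big(g-g^{(a)}\big)^2 .$$

**Lemma 2.** *For every function $g$ and every $\hat\pi\in[0,1]$,*
$$Q_\pi(g)\ge\pi q\Big(1-\frac\sigma{1-\rho}\Big),\qquad Q_\pi\big(\phi(\hat\pi,n)\big)\le\pi q\Big(1+\frac\sigma\rho\Big)+\Big(1+\frac mc\Big)\Lambda^2(\hat\pi-\pi)^2 .$$

*Proof.* Use the inner product $\langle g,g'\rangle=\mathbb E[gg']$. Let $\mathsf E_a$ denote averaging over $b_a$, and put
$$\mathsf L=\mathsf I+\frac1c\sum_{a=1}^m(\mathsf I-\mathsf E_a),\qquad\zeta=1\{n=0\}.$$
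The operator $\mathsf L$ is self-adjoint, fixes constants, and has norm at most $1+m/c$. Since $\frac12\mathbb E(g-g^{(a)})^2=\langle g,(\mathsf I-\mathsf E_a)g\rangle$, expanding the first term of $Q_\pi$ gives
$$Q_\pi(g)=\pi q+\langle g-\pi,\mathsf L(g-\pi)\rangle-q\langle g,\zeta g\rangle . \tag{6}$$

Let $H=h(\pi,n)$ and $h_0=h(\pi,0)$. By (1),
$$H=\int_0^1cw^{c-1}\prod_{a=1}^m\big(q+w(\pi-b_a)\big)\,dw=\sum_{\mathcal A\subseteq[m]}\frac{c}{c+|\mathcal A|}\,q^{m-|\mathcal A|}\prod_{a\in\mathcal A}(\pi-b_a).$$
The operator $\mathsf L$ multiplies the term indexed by $\mathcal A$ by $1+|\mathcal A|/c$. Hence $\mathsf LH=\prod_a(1-b_a)=\zeta$. We also have $\zeta H=h_0\zeta$ and $\mathbb E\zeta=q^m$.

Put $u=\pi q/(1-\rho)$ and $g_1=\pi+uH$. Then $\mathsf L(g_1-\pi)=u\zeta=q\zeta g_1$, so $g_1$ is a stationary point of (6). As a sum of squares of affine functions, $Q_\pi$ is convex. Its minimum is therefore $Q_\pi(g_1)=\pi q-\pi uq^m$, which is the first claim.

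Next let $g_0=\phi(\pi,n)=\pi-\pi H/h_0$. Since $\zeta g_0=0$, (6) gives
$$Q_\pi(g_0)=\pi q+\pi^2q^m/h_0=\pi q(1+\sigma/\rho).$$
The function $g=\phi(\hat\pi,n)$ also satisfies $\zeta g=0$. Thus $g-g_0$ is orthogonal to $\mathsf L(g_0-\pi)=-\pi\zeta/h_0$, and
$$Q_\pi(g)=Q_\pi(g_0)+\langle g-g_0,\mathsf L(g-g_0)\rangle .$$
Finally, (1) gives $0\le h(\pi,n)\le h(\pi,0)$, $h(\pi,0)\ge c/(c+m)$ and $|\partial_\pi h|\le m$ on $[0,1]$. Hence $|\partial_\pi\phi|\le\Lambda$ and $|g-g_0|\le\Lambda|\hat\pi-\pi|$. The second claim follows. ∎

**Lemma 3.** *For $j\ge3$, equation (2) has a solution $c\in(0,(\sqrt5-1)/2)$. For every $j\ge2$ and $\pi\in(0,1)$,*
$$1-\frac\sigma{1-\rho}\ge\gamma_j^2\Big(1+\frac\sigma\rho\Big). \tag{7}$$

*Proof.* Let $F=(1-\rho)(\rho+\sigma)/\sigma$. The ratio of $1-\sigma/(1-\rho)$ to $1+\sigma/\rho$ is $1-1/F$, so (7) is equivalent to $F\ge1/(1-\gamma_j^2)$.

For $j=2$ we have $h(\pi,0)=1-\pi/2$ and $F=(6+\pi q)/4\ge3/2$, as required. Now let $j\ge3$. Put $\sigma_\star=1/\mu_j^\star$, which is the value of $\sigma$ at $\pi=1/j$. We must show that $F\ge(1+\sigma_\star)^2/(4\sigma_\star)$.

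*Existence of $c$.* Write $q+\pi w=1-\pi(1-w)$ in (1) and expand:
$$h(\pi,0)=\sum_{n=0}^m(-\pi)^n\,\frac{m(m-1)\cdots(m-n+1)}{(1+c)(2+c)\cdots(n+c)} . \tag{8}$$
Equation (2) asks that $h(1/j,0)=T$, where $T=(j-j\sigma_\star)/(2m)$. Note that $j\sigma_\star=(1-1/j)^m\in(1/\mathrm e,1/2]$. At $c=0$ and $\pi=1/j$, the sum (8) equals $j\sigma_\star\le1/2<T$.

Now take $c=(\sqrt5-1)/2$ and $\pi=u:=1/j$. The terms of (8) alternate in sign and decrease in size, so
$$\begin{aligned}h(u,0)&\ge1-0.6181(1-u)+0.236(1-u)(1-2u)-0.0653(1-u)(1-2u)(1-3u)\\&=0.5526+0.3019u-0.2463u^2+0.3918u^3 .\end{aligned}$$
For $j=3$ this exceeds $0.64>23/36=T$. For $j\ge4$ we have $u\le1/4$ and $1/m\le4u/3$, so
$$h(u,0)\ge0.55+0.24u>0.5+0.43u>\frac12+\frac{1-1/\mathrm e}{2m}>T .$$
By continuity, (2) has a solution in the stated interval.

*A critical point.* We have the identity
$$4\sigma F=(1+\sigma)^2-(2\rho+\sigma-1)^2 .$$
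At $\pi=1/j$ the derivative of $\sigma$ vanishes, and $2\rho+\sigma-1=0$ by (2). So $\pi=1/j$ is a critical point of $F$, with value $(1+\sigma_\star)^2/(4\sigma_\star)$. It remains to show that this is the global minimum.

*The slope at zero.* From (8),
$$\frac{1-\rho}\pi=\frac{j+c}{1+c}\Big(1-\frac{m\pi}{2+c}\Big)+O(\pi^2),\qquad\frac{\rho+\sigma}{q^m}=1+\frac{mc\,\pi}{1+c}+O(\pi^2).$$
The product of these two functions is $F$. Since $c^2+c<1$, we have $c/(1+c)<1/(2+c)$. Hence $F$ has a negative derivative at $\pi=0$.

*Counting critical points.* Put $y=1/q\in(1,\infty)$, which increases with $\pi$. Expanding $q+\pi w=w+q(1-w)$ in (1) gives $\rho=y^{-j}A(y)$, where $A(y)=\sum_{n=0}^ma_ny^n$ and
$$a_n=\binom mn\int_0^1cw^{c+n-1}(1-w)^{m-n}\,dw=a_0\frac{(c)_n}{n!}>0 .$$
Here $(c)_n=c(c+1)\cdots(c+n-1)$. Since $A(1)=1$, the quotient
$$P(y)=\frac{y^j-A(y)}{y-1}=\sum_{n=0}^m(a_0+\dots+a_n)\,y^n$$
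is a polynomial with positive coefficients. Using $\sigma=(y-1)y^{-j}$, we obtain
$$F=1+y^{-j}\big(A(y)P(y)-A(y)\big)=:1+\sum_{n=0}^{2m}F_n\,y^{n-j}.$$

For $m<n\le2m$ we have $F_n>0$. Up to degree $m$, the polynomials $A$ and $P$ agree with the power series of $a_0(1-y)^{-c}$ and $a_0(1-y)^{-c-1}$. For $n\le m$ this gives
$$\frac{F_n}{a_n}=a_0\frac{(2c+1)_n}{(c)_n}-1,$$
which increases with $n$.

Consider the polynomial $y^{j+1}\,dF/dy=\sum_n(n-j)F_ny^n$. In order of increasing degree, its non-zero coefficients form a positive run, a negative run and a positive run, some of which may be empty. By Descartes' rule of signs it has at most two positive roots, counted with multiplicity. It is negative at $y=1$, by the slope computed above. It is positive for large $y$, because $2m>j$. So it has an odd number of roots in $(1,\infty)$, and hence exactly one.

Thus $F$ decreases up to its only critical point, $\pi=1/j$, and increases afterwards. This proves (7). ∎

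For round $t$ of Algorithm 1, define the loss of a support $\mathcal S$ with coefficients $\mathbf v$ by
$$\ell_t(\mathcal S,\mathbf v)=\big\|(\mathbf z_t-\mathbf v|_{\mathcal S})|_{\mathcal T_t\cup\mathcal S}\big\|^2-\kappa\big\|\mathbf x_t-\mathbf v|_{\mathcal S}\big\|^2 .$$
Expanding the squares gives
$$\ell_t(\mathcal S,\mathbf v)=\|\mathbf z_t|_{\mathcal T_t}\|^2-\kappa\|\mathbf x_t\|^2+\sum_{l\in\mathcal S}\Big(z_{t,l}^2\,1\{l\notin\mathcal T_t\}+(1-\kappa)(v_l^2-2v_lw_{t,l})\Big). \tag{9}$$
By Lemma 1(a), the reference point has negative loss when $\mathbf x_t$ is far from it. The next lemma shows that the algorithm's own candidates have non-negative expected loss. A regret bound will then force $\mathbf x_t$ to be close to the reference point on average.

**Lemma 4.** *Condition on everything before round $t$. Let $\mathcal S_0$ be one more independent set drawn as in step 2(a). Then $\mathbb E\,\ell_t(\mathcal S_0,\mathbf v_t)\ge0$.*

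*Proof.* We omit the subscript $t$. Let $\mathcal S_1,\dots,\mathcal S_m$ be the last $m$ sets of step 2(a). Put $\mathcal U=\mathcal S_0\cup\dots\cup\mathcal S_m\in\mathcal M(\mathcal C_k^j)$ and $\pi_l=\Pr(l\in\mathcal S_0)$.

Let $\mathbf x^{(a)}$ be the vector produced by step 2(b) when $\mathcal S_a$ is replaced by $\mathcal S_0$, and let $\mathbf z^{(a)}=\boldsymbol\chi(\mathbf x^{(a)})$. Define
$$\mathcal Q(\mathbf z)=\mathbb E\big\|(\mathbf z-\mathbf v|_{\mathcal S_0})|_{\mathcal U}\big\|^2+\frac1{2c}\sum_{a=1}^m\mathbb E\big\|(\mathbf z-\mathbf z^{(a)})|_{\mathcal U}\big\|^2 ,$$
and define $\mathcal Q(\mathbf x)$ in the same way. Because $\phi(\cdot,0)=0$, both $\mathbf x$ and $\mathbf x^{(a)}$ are supported in $\mathcal U$. Lemma 1(a) gives $\|(\mathbf z-\mathbf z^{(a)})|_{\mathcal U}\|^2\le\kappa\|\mathbf x-\mathbf x^{(a)}\|^2$. Therefore
$$\mathbb E\,\ell(\mathcal S_0,\mathbf v)\ge\mathcal Q(\mathbf z)-\kappa\,\mathcal Q(\mathbf x).$$
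We show that each coordinate $l$ contributes a non-negative amount to the right side.

If $v_l=0$ or $\pi_l\in\{0,1\}$, then $x_l=x_l^{(a)}=v_l1\{l\in\mathcal S_0\}$ almost surely. The contribution to $\mathcal Q(\mathbf x)$ is then zero, and there is nothing to prove.

Otherwise put $\pi=\pi_l$ and $b_a=1\{l\in\mathcal S_a\}$. Condition on the first $N$ sets, which are independent of $\mathcal S_0,\dots,\mathcal S_m$, and let $g=\mathbb E[z_l/v_l\mid b_1,\dots,b_m]$. The sets are independent and identically distributed, so
$$\mathbb E[z_l\mid b_0,\dots,b_m]=v_l\,g,\qquad\mathbb E[z_l^{(a)}\mid b_0,\dots,b_m]=v_l\,g^{(a)} .$$
The event $l\in\mathcal U$ is determined by $b_0,\dots,b_m$. Outside this event all the bits vanish, so $g=g^{(a)}$ there. By Jensen's inequality, the contribution of $l$ to $\mathcal Q(\mathbf z)$ is therefore at least $v_l^2Q_\pi(g)$. By Lemmas 2 and 3, this is at least
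$$\gamma_j^2\,v_l^2\,\pi q\,(1+\sigma/\rho).$$

The contribution of $l$ to $\mathcal Q(\mathbf x)$ is $v_l^2\,\mathbb E\,Q_\pi(\phi(\hat\pi_l,n))$, where the expectation is over $\hat\pi_l$. We have $\mathbb E(\hat\pi_l-\pi)^2=\pi q/N$. By Lemma 2 and the choice of $N$, this contribution is at most
$$(1+\xi)\,v_l^2\,\pi q\,(1+\sigma/\rho).$$
Finally, $\sqrt\kappa(1+\xi)\le\sqrt\kappa+\xi=\gamma_j$, so $\kappa(1+\xi)\le\gamma_j^2$. ∎

The following is a version of the regret bound of [14] for gains of either sign.

**Lemma 5.** *Let $\mathbf d_1,\dots,\mathbf d_M$ be any vectors with $\sum_{l\in\mathcal S}|d_{t,l}|\le B$ for all $\mathcal S\in\mathcal F$. Put $\mathbf s_t=\sum_{t'<t}\mathbf d_{t'}$ and $\pi_{t,l}=\Pr_{\mathbf g}\big(l\in\operatorname{Sel}(\mathbf s_t+\lambda\mathbf g)\big)$. Then, for every $\bar{\mathcal S}\in\mathcal F$,*
$$\sum_{t=1}^M\big(\mathbf d_t(\bar{\mathcal S})-\langle\boldsymbol\pi_t,\mathbf d_t\rangle\big)\le6B\sqrt{MK}.$$

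*Proof.* Let $\Psi(\mathbf s)=\mathbb E_{\mathbf g}\max_{\mathcal S\in\mathcal F}(\mathbf s+\lambda\mathbf g)(\mathcal S)$. Evaluating $\mathbf s_t+\lambda\mathbf g$ at the maximizer for $\mathbf s_{t+1}+\lambda\mathbf g$ shows that
$$\Psi(\mathbf s_{t+1})-\Psi(\mathbf s_t)\le\langle\boldsymbol\pi_{t+1},\mathbf d_t\rangle .$$
Since $\mathbf g\ge0$, we have $\Psi(\mathbf s_{M+1})\ge\mathbf s_{M+1}(\bar{\mathcal S})$. Since $\mathbb E\,\mathrm e^{g_l/2}=2$, Jensen's inequality gives $\Psi(\mathbf 0)\le2\lambda\ln(2^k|\mathcal C_k|)\le2\lambda K$. Summing over $t$ yields
$$\sum_t\big(\mathbf d_t(\bar{\mathcal S})-\langle\boldsymbol\pi_{t+1},\mathbf d_t\rangle\big)\le2\lambda K=4B\sqrt{MK}. \tag{10}$$

We now compare $\boldsymbol\pi_{t+1}$ with $\boldsymbol\pi_t$. If $l$ belongs to all or none of the sets in $\mathcal F$, then $\pi_{t,l}$ does not depend on $t$. Otherwise fix all entries of $\mathbf g$ except $g_l$. Up to a null event, $l$ is selected exactly when $\lambda g_l$ exceeds the threshold
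$$\max_{\mathcal S\in\mathcal F,\ l\notin\mathcal S}(\mathbf s_t+\lambda\mathbf g)(\mathcal S)-\max_{\mathcal S\in\mathcal F,\ l\in\mathcal S}\big((\mathbf s_t+\lambda\mathbf g)(\mathcal S)-\lambda g_l\big).$$
This threshold does not depend on $g_l$, and it changes by at most $2B$ from $t$ to $t+1$. Since $\Pr(g_l>u)=\mathrm e^{-(u)_+}$ and $2B/\lambda=\sqrt{K/M}\le1$,
$$|\pi_{t+1,l}-\pi_{t,l}|\le(\mathrm e^{2B/\lambda}-1)\,\pi_{t,l}\le2\sqrt{K/M}\,\pi_{t,l}.$$
Also $\sum_l\pi_{t,l}|d_{t,l}|\le B$. Replacing $\boldsymbol\pi_{t+1}$ by $\boldsymbol\pi_t$ in (10) therefore costs at most $2B\sqrt{MK}$ in total. ∎

**Proof of Theorem 1.** Fix $\boldsymbol\theta=\boldsymbol\theta^{(i)}$, and write
$$D=\|\boldsymbol\theta-\bar{\boldsymbol\theta}\|,\qquad\epsilon=\eta\max_{\mathcal U\in\mathcal C_k^j}\|\nabla_{\mathcal U}f(\bar{\boldsymbol\theta})\|,\qquad\bar{\mathcal S}=\operatorname{supp}\bar{\boldsymbol\theta}.$$
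The right side of (4) equals $D/2+4\epsilon/\xi$. We will use $1-\gamma\ge2\xi$ and $1-\kappa\ge1-\sqrt\kappa\ge\xi$. Since $\boldsymbol\theta^{(i+1)}$ is a nearest feasible point to $\tilde{\mathbf x}$,
$$\|\boldsymbol\theta^{(i+1)}-\bar{\boldsymbol\theta}\|\le2\|\tilde{\mathbf x}-\bar{\boldsymbol\theta}\| . \tag{11}$$

*The radius.* Consider the identity
$$\eta\nabla f(\boldsymbol\theta)=(\boldsymbol\theta-\bar{\boldsymbol\theta})-\big(\boldsymbol\chi(\boldsymbol\theta)-\boldsymbol\chi(\bar{\boldsymbol\theta})\big)+\eta\nabla f(\bar{\boldsymbol\theta}).$$
Restrict it to a set in $\mathcal C_k$ and use Lemma 1(b). Then restrict it to $\bar{\mathcal S}\cup\operatorname{supp}\boldsymbol\theta$ and use Lemma 1(a). This gives
$$G\le3D+\epsilon,\qquad2\xi D\le\sqrt2\,G+\epsilon . \tag{12}$$
If $G=0$, then $D\le\epsilon/(2\xi)$ and (4) holds. If $G>0$ and $D>R$, then $\sqrt2G\le\xi D$, so $D\le\epsilon/\xi$. In that case (11) bounds the new error by $2(R+D)\le4\epsilon/\xi$, and (4) holds again.

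From now on assume $G>0$ and $D\le R$. Then $|\bar\theta_l-\theta_l|\le R$ for all $l$. In particular $\mathcal L\subseteq\bar{\mathcal S}$, so $\bar{\mathcal S}\in\mathcal F$.

*Size of the updates.* For $l\in\mathcal L$ we have $x_{t,l}=v_{t,l}$. For $l\notin\mathcal L$, the number $x_{t,l}$ lies between $0$ and $v_{t,l}$, both of which are within $R$ of $\theta_l$. Thus every entry of $\mathbf x_t-\boldsymbol\theta$ has magnitude at most $R$, and at most $jk$ entries are non-zero. By Lemma 1(b) and $G\le R/4$, every $\mathcal S\in\mathcal M(\mathcal C_k)$ satisfies
$$\|(\mathbf z_t-\boldsymbol\theta)|_{\mathcal S}\|\le\sqrt{2jk}\,R+G\le2\sqrt{jk}\,R .$$
It follows that $\|\mathbf z_t|_{\mathcal S\setminus\mathcal L}\|\le3\sqrt{jk}\,R$. For $l\notin\mathcal L$ we have $|x_{t,l}|\le|v_{t,l}|\le2R$ and $|d_{t,l}|\le3v_{t,l}^2+2z_{t,l}^2$. Hence
$$\sum_{l\in\mathcal S}|d_{t,l}|\le12kR^2+18jkR^2\le B. \tag{13}$$
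Moreover, $(1-\kappa)(\mathbf w_t-\mathbf v_t)=(\mathbf z_t-\boldsymbol\theta)-\kappa(\mathbf x_t-\boldsymbol\theta)-(1-\kappa)(\mathbf v_t-\boldsymbol\theta)$, so
$$(1-\kappa)^2\|(\mathbf w_t-\mathbf v_t)|_{\bar{\mathcal S}}\|^2\le9jkR^2\le B. \tag{14}$$

*Regret.* Let $\bar\ell_t$ be the average of $\ell_t(\mathcal S_0,\mathbf v_t)$ over $\mathcal S_0$ alone. Both $\mathcal S_0$ and $\bar{\mathcal S}$ contain $\mathcal L$, so (9) gives
$$\bar\ell_t-\ell_t(\bar{\mathcal S},\mathbf v_t)=\mathbf d_t(\bar{\mathcal S})-\langle\boldsymbol\pi_t,\mathbf d_t\rangle .$$
By (13) and Lemma 5, these differences sum to at most $6B\sqrt{MK}$ on every run.

Clipping does not increase the distance to $\bar\theta_l$. Expanding the square in step 2(d) therefore gives
$$(v_{t,l}-w_{t,l})^2-(\bar\theta_l-w_{t,l})^2\le(t-1)(v_{t,l}-\bar\theta_l)^2-t(v_{t+1,l}-\bar\theta_l)^2+\frac{(v_{t,l}-w_{t,l})^2}t .$$
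Multiply by $1-\kappa$, and sum over $l\in\bar{\mathcal S}$ and over $t$. The first two terms on the right telescope to a non-positive number. By (9) and (14),
$$\sum_t\big(\ell_t(\bar{\mathcal S},\mathbf v_t)-\ell_t(\bar{\mathcal S},\bar{\boldsymbol\theta})\big)\le\frac{B(1+\ln M)}\xi\le4B\sqrt M .$$
The last step uses $1+\ln M\le4M^{1/4}$ and $M\ge\xi^{-4}$.

Lemma 4 gives $\mathbb E\bar\ell_t\ge0$. Adding the two regret bounds and using the values of $B$ and $M$, we obtain
$$-\frac1M\sum_t\mathbb E\,\ell_t(\bar{\mathcal S},\bar{\boldsymbol\theta})\le10B\sqrt{K/M}\le\Big(\frac{\xi^2R}{24}\Big)^2 . \tag{15}$$

*Contraction.* Lemma 1(a), applied on $\mathcal T_t\cup\bar{\mathcal S}$, gives
$$\ell_t(\bar{\mathcal S},\bar{\boldsymbol\theta})\le\big(\gamma\|\mathbf x_t-\bar{\boldsymbol\theta}\|+\epsilon\big)^2-\kappa\|\mathbf x_t-\bar{\boldsymbol\theta}\|^2 .$$
Let $\Gamma^2=\frac1M\sum_t\mathbb E\|\mathbf x_t-\bar{\boldsymbol\theta}\|^2$. By (15) and the Cauchy–Schwarz inequality,
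$$\kappa\Gamma^2\le(\gamma\Gamma+\epsilon)^2+(\xi^2R/24)^2 .$$
Taking square roots and using $\sqrt\kappa=\gamma+\xi$ and $\xi R=2G$ gives $\Gamma\le\epsilon/\xi+G/12$.

The ball in step 3 contains $\bar{\boldsymbol\theta}$, so $\mathbb E\|\tilde{\mathbf x}-\bar{\boldsymbol\theta}\|\le\Gamma$. By (11) and (12),
$$\mathbb E\|\boldsymbol\theta^{(i+1)}-\bar{\boldsymbol\theta}\|\le\frac{2\epsilon}\xi+\frac{3D+\epsilon}6\le\frac D2+\frac{4\epsilon}\xi .\qquad∎$$

The lower bound uses a cost that is flat in one direction, as do the extremal examples for $\ell_1$-minimization in [9], [16]. That direction is hidden by making the cost agree with a symmetric function at typical query points, an idea from submodular lower bounds [17].

**Proof of Theorem 2.**

*The model.* For an integer $d\ge2$ let $u=\binom{jd-j}{d}\big/\binom{jd}{d}$. As $d\to\infty$ we have $u\to(1-1/j)^j$, so $u/m\to1/\mu_j^\star$. Fix $d$ such that $u/m>1/\mu$, and let $k_0=\binom{jd-1}{d-1}=\binom{jd}d/j$.

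Split $[jk]$ into $n=k/k_0$ blocks of size $\binom{jd}d$. Label the coordinates of each block by the $d$-subsets of $[jd]$. A *pattern* in a block is the set of coordinates whose label contains a given element of $[jd]$. A member of $\mathcal C_k$ consists of one pattern from each block, and so has size $k$. The best support is found block by block, so the projection takes $O(p)$ operations.

Any $j$ patterns miss at least a fraction $u$ of their block. Hence every $\mathcal U\in\mathcal M(\mathcal C_k^j)$ misses at least $ujk$ coordinates of $[jk]$.

Let $\boldsymbol\theta_{\mathcal S}=\mathbf 1|_{\mathcal S}/\sqrt k$. Its mean over a uniform $\mathcal S$ is $\mathbf b=\mathbf 1|_{[jk]}/(j\sqrt k)$. Write $\boldsymbol\theta_{\mathcal S}-\mathbf b=\omega\mathbf a$, where $\omega=\sqrt{1-1/j}$ and $\|\mathbf a\|=1$. On $[jk]$, each entry of $\omega\mathbf a$ has magnitude at least $1/(j\sqrt k)$. For every such $\mathcal U$ it follows that
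$$\|\mathbf b|_{\mathcal U^c}\|^2\ge u/j,\qquad\|\mathbf a|_{\mathcal U^c}\|^2\ge u/m . \tag{16}$$

*The costs.* Fix $\tau>0$ such that
$$\tau<\tfrac14\sqrt{u/j}\qquad\text{and}\qquad u/m-10\tau\sqrt{j/u}\ge1/\mu .$$
For $t\in[0,1-\nu]$ let $\mathbf c_t=(1-t)\mathbf b+t\boldsymbol\theta_{\mathcal S}$. Let $\mathcal K$ be the union of the closed balls with centers $\mathbf c_t$ and radii $\tau(1-t)$. It is the convex hull of the first and last of these balls. Define
$$g_{\mathcal S}(\mathbf x)=\tfrac12\operatorname{dist}(\mathbf x,\mathcal K)^2,\qquad g_0(\mathbf x)=\tfrac12(\|\mathbf x-\mathbf b\|-\tau)_+^2 .$$
Let $f_{\mathcal S}$ and $f_0$ be their convolutions with a fixed smooth probability density supported in the centered ball of radius $\nu'=\nu\tau^2/16$. The function $f_0$ does not depend on $\mathcal S$.

The function $g_{\mathcal S}$ is convex. Its gradient is $\mathbf x-\mathrm P_{\mathcal K}(\mathbf x)$, where $\mathrm P_{\mathcal K}$ is the projection onto $\mathcal K$, and this gradient is 1-Lipschitz. So $f_{\mathcal S}$ is smooth, $\mathbf 0\preceq\nabla^2f_{\mathcal S}\preceq\mathbf I$, and
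$$\|\nabla f_{\mathcal S}(\boldsymbol\theta_{\mathcal S})\|\le\operatorname{dist}(\boldsymbol\theta_{\mathcal S},\mathcal K)+\nu'\le2\nu .$$

*Restricted curvature.* Write $\mathbf x-\mathbf b=s\mathbf a+\mathbf v$ with $\mathbf v\perp\mathbf a$. Put $\tau'=\tau/\sqrt{\omega^2-\tau^2}\le2\tau$. The convex function $t\mapsto\|\mathbf x-\mathbf c_t\|-\tau(1-t)$ is minimized at
$$t(\mathbf x)=(s-\tau'\|\mathbf v\|)/\omega,\quad\text{clipped to }[0,1-\nu].$$
For $\mathbf x\notin\mathcal K$ and $t=t(\mathbf x)$ we therefore have
$$\mathrm P_{\mathcal K}(\mathbf x)=\mathbf c_t+\tau(1-t)\,\mathbf n,\qquad\mathbf n=\frac{\mathbf x-\mathbf c_t}{\|\mathbf x-\mathbf c_t\|}. \tag{17}$$

Suppose that $\mathbf x$ is within $2\nu'$ of a vector supported in $\mathcal U\in\mathcal M(\mathcal C_k^j)$. Since $\mathbf c_t\ge(1-t)\mathbf b\ge\mathbf 0$ entrywise, (16) gives, for all $t\in[0,1-\nu]$,
$$\|\mathbf x-\mathbf c_t\|\ge(1-t)\sqrt{u/j}-2\nu'\ge\tfrac12(1-t)\sqrt{u/j}. \tag{18}$$
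In particular $\mathbf x\notin\mathcal K$. Almost everywhere, $\omega\nabla t=\iota\,(\mathbf a-\tau'\mathbf v/\|\mathbf v\|)$ with $\iota\in\{0,1\}$. The Jacobian of (17) is
$$\mathbf J=\omega\mathbf a\nabla t^{\mathsf T}-\tau\mathbf n\nabla t^{\mathsf T}+\frac{\tau(1-t)}{\|\mathbf x-\mathbf c_t\|}(\mathbf I-\mathbf n\mathbf n^{\mathsf T})(\mathbf I-\omega\mathbf a\nabla t^{\mathsf T}).$$
Using $\|\nabla t\|\le2$ and (18), we get
$$\|\mathbf J-\iota\,\mathbf a\mathbf a^{\mathsf T}\|_{\rm op}\le2\tau+2\tau+6\tau\sqrt{j/u}\le10\tau\sqrt{j/u}.$$
For $\boldsymbol\Delta$ supported in $\mathcal U$, (16) gives $\langle\mathbf a,\boldsymbol\Delta\rangle^2\le(1-u/m)\|\boldsymbol\Delta\|^2$. By the choice of $\tau$,
$$\langle\boldsymbol\Delta,(\mathbf I-\mathbf J)\boldsymbol\Delta\rangle\ge\|\boldsymbol\Delta\|^2/\mu .$$
Since $\nabla g_{\mathcal S}$ is Lipschitz, the Hessian of $f_{\mathcal S}$ at a vector supported in $\mathcal U$ is an average of such matrices $\mathbf I-\mathbf J$. This proves (i).

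*The queries.* Call $\mathbf x$ *uninformative* if $\langle\mathbf x-\mathbf b,\mathbf a\rangle\le\frac\tau2\|\mathbf x-\mathbf b\|$. Let $\mathbf x$ be uninformative, and let $\|\mathbf x'-\mathbf x\|\le2\nu'$. If $\|\mathbf x'-\mathbf b\|\le\tau$, then $g_{\mathcal S}(\mathbf x')=g_0(\mathbf x')=0$. Otherwise
$$\langle\mathbf x'-\mathbf b,\mathbf a\rangle\le\tfrac\tau2\|\mathbf x'-\mathbf b\|+4\nu'\le\tfrac\tau\omega\|\mathbf x'-\mathbf b\| .$$
This implies $t(\mathbf x')=0$, so again $g_{\mathcal S}(\mathbf x')=g_0(\mathbf x')$. Thus $f_{\mathcal S}=f_0$ in a neighborhood of every uninformative point.

For fixed $\mathbf x$ and uniform $\mathcal S$, the inner product $\langle\mathbf x-\mathbf b,\mathbf a\rangle$ is a sum of $n$ independent centered terms, one for each block. The term of a block $\mathcal B$ is at most $\|(\mathbf x-\mathbf b)|_{\mathcal B}\|/\sqrt n$ in magnitude. By Hoeffding's inequality, $\mathbf x$ is uninformative with probability at least $1-\mathrm e^{-\tau^2n/8}$.

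Fix the random choices of the algorithm and run it on $f_0$. Its queries and its output $\hat{\boldsymbol\theta}$ do not depend on $\mathcal S$. With probability at least $1-(W+1)\mathrm e^{-\tau^2n/8}$, all of these points are uninformative. On that event the run on $f_{\mathcal S}$ is identical, and
$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta_{\mathcal S}\|^2\ge\|\hat{\boldsymbol\theta}-\mathbf b\|^2-\tau\omega\|\hat{\boldsymbol\theta}-\mathbf b\|+\omega^2\ge\omega^2(1-\tau^2/4)>\tfrac14 .$$
Averaging over the random choices proves (ii) with $c_0=\tau^2/(8k_0)$. ∎
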